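# Optimal Input Signals for Nonparametric Identification of Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Hölder nonlinearity of known smoothness $s$ on $[0,1]^d$ is followed by a causal, time-invariant linear subsystem. The system starts at rest, and its output is measured in white Gaussian noise. The minimax mean integrated square error of recovering the nonlinearity is examined when the input may be chosen freely, also by feedback. For every known impulse response, the error is determined, up to constant factors and a doubling of the record length, by Kolmogorov widths of the responses to sparse pulse trains. An open-loop input attains the bound. For square summable impulse responses, the classical rate $n^{-2s/(2s+d)}$ can be improved if and only if the transfer function is unbounded. For subsystems of finite order, stable or not, the optimal rate is $n^{-2s(2r+1)/(2s+(2r+1)d)}$, where $r$ is the largest multiplicity of a pole on the unit circle. A two-stage experiment attains this rate with unknown dynamics, provided that a bound on the order is given, no mode grows exponentially, and the nonlinearity is normalized at two points.**

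***Index Terms*—Hammerstein system, input design, nonparametric regression, minimax risk, Kolmogorov widths.**

## I. Introduction

A Hammerstein system is a memoryless nonlinearity followed by a linear dynamic subsystem. When the input is white, the nonlinearity is, up to scale and shift, a regression function; see [10]. Greblicki and Pawlak [9] sorted the observations by the value of the input and estimated Fourier coefficients from the sorted record. For a stable subsystem and a sufficiently regular characteristic of smoothness $s$, they gave the rate $n^{-2s/(2s+1)}$ and compared it with Stone's bound [17] for static regression.

In [9], the ordering is done after the experiment. Suppose that it is done before. For a memoryless system this changes nothing, and even choosing each input in the light of earlier outputs does not improve the rate [3]. In a dynamic system, however, responses to repeated applications of one input level may reinforce or cancel each other, and they interfere with the responses to other levels. Stone's bound therefore need not be the limit of accuracy. In this paper we find the limit over all input signals.

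We assume white Gaussian output noise, a system initially at rest, and a Hölder characteristic of known smoothness. Theorem 1 covers every known impulse response, with no stability or summability condition. It bounds the error of any experiment of length $n$ from below by an expression involving Kolmogorov widths. An open-loop experiment of length $2n$ attains this bound up to a constant that does not depend on the dynamics.

We then evaluate the bound. For a square summable impulse response, the best input converts the peak gain of the transfer function into sample size, whereas white input can use only the mean square gain (Theorem 2). For subsystems of finite order, a pole on the unit circle changes the exponent of the rate (Theorem 3). If the order is bounded by a known number and no mode grows exponentially, the dynamics need not be known (Theorem 4). Finally, we treat long memory, and show that singular values cannot in general replace the widths (Theorems 5 and 6).

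Input design is well developed for linear systems [8], [18] and for parametric nonlinear models [4]. Space-filling inputs are used for flexible nonlinear models; see, e.g., [19]. Kiefer and Wynn [13] optimized the order of finitely many treatments under autoregressive errors. In nonparametric regression with dependent errors, ordered and random designs are known to give different rates [11], [20]. The closest result is that of Feng and Beran [6], who obtained rates faster than Stone's for a fixed, ordered design with antipersistent errors. We are not aware of an earlier minimax theory in which the input of a nonparametric Hammerstein system is itself optimized.

Our tools are the van Trees inequality [7], the Kiefer–Wolfowitz optimality condition [12], and the exchange of design points [5]. The main difficulty is that only one level can be applied at a time, so that the pulse trains assigned to different levels must be disjoint.

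## II. Preliminaries

The identified system is

$$W_t=m(U_t),\qquad Y_t=\sum_{i=0}^{t-1}g_iW_{t-i}+Z_t,\qquad t=1,\dots,n, \tag{1}$$

where $U_t\in[0,1]^d$ and the $Z_t$'s are independent standard normal variables. A known noise variance $\sigma^2$ is covered by replacing $g$ with $g/\sigma$. In vector form, $Y=G_nW+Z$, where $G_n=\sum_{i<n}g_iS^i$ and $S$ is the $n\times n$ delay matrix. The transfer function is $G(z)=\sum_i g_iz^i$.

Let $s>0$, and let $\ell$ be the largest integer smaller than $s$. The class $\mathcal M$ consists of all $m$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by 2, whose derivatives of order $\ell$ satisfy the Lipschitz condition of order $s-\ell$ with constant 2, and for which

$$m(0)=0,\qquad m(e)=1,\qquad e=(1,0,\dots,0). \tag{2}$$

The first condition says that zero is the rest level of the input. The second fixes the scale of $m$, which cannot otherwise be separated from the gain of an unknown subsystem.

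An *input strategy* selects $U_t$ as a measurable function of $Y_1,\dots,Y_{t-1}$ and of random numbers independent of the noise. An *open-loop* input is a fixed sequence. We study

$$R_n=\inf\ \sup_{m\in\mathcal M}E\|\hat m-m\|^2,$$

where $\|\cdot\|$ is the norm of $L_2([0,1]^d)$, and the infimum is over all strategies and estimates, which may depend on $g$. Clearly, $R_n$ is nonincreasing in $n$.

We write $|\cdot|$ for the Euclidean norm of a vector and for the size of a set. Positive constants $c,C$ may change from line to line. They depend only on $s$ and $d$ unless stated otherwise.

For $B\subset\{1,\dots,n\}$, the indicator $1_B$ is a train of $|B|$ unit pulses. For $1\le N\le n$, define

$$\Delta_n(N)=\min_{\dim V\le N}\ \max_{|B|\le n/N}\ \operatorname{dist}(G_n1_B,V), \tag{3}$$

the minimum being over subspaces of $\mathbb R^n$. This is a Kolmogorov width; see [15]. When $N$ levels share $n$ instants, each has about $n/N$ pulses, and $V$ stands for the responses to the other levels. If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $G_n$, with $\sigma_{n+1}=0$, then

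$$\Delta_n(N)^2\le (n/N)\,\sigma_{N+1}^2. \tag{4}$$

With the convention $1/0=\infty$, put

$$\rho_n=\min\Big\{1,\ \min_{1\le N\le n}\big[N^{-2s/d}+\Delta_n(N)^{-2}\big]\Big\}. \tag{5}$$

We shall need two elementary facts.

*Lemma 1:* For every $K\ge1$, there are points $u_1,\dots,u_K$ and a rule which turns numbers $\hat w_1,\dots,\hat w_K$ into a function $\hat m$, $|\hat m|\le 2$, such that for all $m\in\mathcal M$,

$$\|\hat m-m\|^2\le CK^{-2s/d}+CK^{-1}\sum_{j=1}^K(\hat w_j-m(u_j))^2 .$$

*Proof:* If $K<(\ell+1)^d$, take $\hat m=0$. Otherwise, split $[0,1]^d$ into $\nu^d$ equal cubes, where $\nu$ is the largest integer with $\nu^d(\ell+1)^d\le K$. Place in each cube a rescaled copy of one tensor grid of $(\ell+1)^d$ points. Interpolate there by a polynomial of degree at most $\ell$ in each variable, and clip to $[-2,2]$. The interpolation has a bounded norm and reproduces the Taylor polynomial of $m$, whose error is at most $C\nu^{-s}$. □

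*Lemma 2:* Let $D(x)=|\Phi x|$, where $\Phi$ is a linear map into a Hilbert space.

a) If $x$ has entries in $[0,1]$, then $D(x)\le D(1_B)$ for some subset $B$ of the support of $x$.

b) If $B_1,\dots,B_k$ are disjoint, then the union $B$ of some of them satisfies $D(1_B)^2\ge\frac14\sum_iD(1_{B_i})^2$.

*Proof:* For a), write $x=\int_0^11_{\{x>\lambda\}}d\lambda$. For b), include each $B_i$ independently with probability $1/2$. The total variance of $\Phi1_B$ is the right-hand side. □

## III. Identification Algorithm

The input is built from the following lemma, which is proved in Appendix A.

*Lemma 3:* Let $g$ be arbitrary, $32\le N\le n$, and $K=\lfloor N/32\rfloor$. There are disjoint sets $B_1,\dots,B_K\subset\{1,\dots,2n\}$ such that, for every $j$,

$$\operatorname{dist}\big(G_{2n}1_{B_j},\ \operatorname{span}\{G_{2n}1_{B_i}:i\ne j\}\big)^2\ge \Delta_n(N)^2/40 .$$

Suppose that $\Delta_n(N)>0$. Apply the level $u_j$ of Lemma 1 at the instants in $B_j$, and the level 0 at all other instants. Then

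$$Y=\sum_{j=1}^K m(u_j)\,G_{2n}1_{B_j}+Z .$$

Let $\hat w_j$ be the least squares estimate of $m(u_j)$, and let $\hat m$ be given by Lemma 1. The estimate $\hat w_j$ is unbiased, and its variance is the reciprocal of the squared distance in Lemma 3. Hence,

$$E\|\hat m-m\|^2\le C\big(N^{-2s/d}+\Delta_n(N)^{-2}\big). \tag{6}$$

For $N<32$, the estimate $\hat m=0$ satisfies (6).

## IV. Mean Integrated Square Error

We now show that no experiment is essentially better.

*Theorem 1:* For every impulse response $g$ and every $n\ge1$,

$$R_n\ge c\rho_n\qquad\text{and}\qquad R_{2n}\le C\rho_n .$$

The constants depend only on $s$ and $d$. The upper bound is attained by an open-loop input.

*Remark 1:* Thus, when the dynamics are known, feedback is worth at most a doubling of the record and a constant factor in the error.

For the lower bound, split $[0,1]^d$ into $M=\nu^d$ equal cubes. Fix a smooth nonzero function $\psi$, $0\le\psi\le1$, with compact support in $(0,1)^d$. Let $\psi_j$ be its rescaled copy in the $j$th cube, and let $\psi_j(U)$ be the vector with entries $\psi_j(U_t)$.

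*Lemma 4:* Fix an input strategy. Suppose that a subspace $V$, depending measurably on $U_1,\dots,U_n$, satisfies $\dim V\le M/2$ and

$$E\sum_{j=1}^M\operatorname{dist}(G_n\psi_j(U),V)^2\le M\nu^{2s}\qquad\text{for all } m\in\mathcal M .$$

Then every estimate has $\sup_{m\in\mathcal M}E\|\hat m-m\|^2\ge c\nu^{-2s}$.

*Proof:* Let $m_0(u)$ be the first coordinate of $u$, and put $m_\theta=m_0+\alpha\sum_j\theta_j\psi_j$, where $\alpha=c_0\nu^{-s}$. For a small $c_0\le1$, we have $m_\theta\in\mathcal M$ whenever all $|\theta_j|\le1$. Let the $\theta_j$'s be independent with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$.

Let $H$ be the matrix with columns $\alpha G_n\psi_j(U)$. The strategy does not depend on $\theta$. Therefore, given the observations and the random numbers, $\theta$ has the density

$$f(\theta)\propto\prod_j(1-\theta_j^2)^2\,\exp\{-\tfrac12|Y-G_nm_0(U)-H\theta|^2\}.$$

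Denote by $P_V$ the orthogonal projection onto $V$, and by $P$ the one onto the kernel of $P_VH$. Both are functions of the observations. We have $\operatorname{tr}P\ge M/2$ and, with $\|\cdot\|_F$ the Frobenius norm,

$$E\operatorname{tr}(PH^\top H)\le E\|(I-P_V)H\|_F^2\le M .$$

Both $f$ and $\nabla f$ vanish on the boundary of $[-1,1]^M$. For any estimate $\hat\theta$, integration by parts gives

$$\int(\hat\theta-\theta)^\top P\,\nabla f\,d\theta=\operatorname{tr}P$$

and

$$\int|P\nabla\log f|^2f\,d\theta=\operatorname{tr}(PH^\top H)+\sum_jP_{jj}\int\frac{4(1+\theta_j^2)}{(1-\theta_j^2)^2}f\,d\theta .$$

The fraction has prior mean 10, so the last line has expectation at most $11M$. By the Cauchy–Schwarz inequality, $(M/2)^2\le11M\,E|\hat\theta-\theta|^2$.

Now let $\hat\theta_j$ be the coefficient of the orthogonal projection of $\hat m-m_0$ onto $\alpha\psi_j$. Then

$$E\|\hat m-m_\theta\|^2\ge\alpha^2\|\psi\|^2M^{-1}E|\hat\theta-\theta|^2\ge\alpha^2\|\psi\|^2/44. \qquad\square$$

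*Proof of Theorem 1:* The upper bound follows from (6), or from the estimate $\hat m=0$ if $\rho_n=1$. For the lower bound, we first show that

$$\Delta_n(N)\le N^{s/d}\quad\Longrightarrow\quad R_n\ge cN^{-2s/d}. \tag{7}$$

Take $\nu=\lceil(4N)^{1/d}\rceil$. Whatever the strategy, fewer than $N$ cubes are visited more than $n/N$ times. Let $V$ be spanned by an optimal subspace in (3) and the vectors $G_n\psi_j(U)$ belonging to those cubes. Then $\dim V\le2N\le M/2$. By Lemma 2a), all the other vectors $G_n\psi_j(U)$ lie within $\Delta_n(N)\le\nu^s$ of $V$. Lemma 4 gives (7).

Since $\Delta_n(n)=0$, there is a smallest $N$ with $\Delta_n(N)\le N^{s/d}$. If $N=1$, then $\rho_n\le N^{-2s/d}$. Otherwise, $\rho_n\le2(N-1)^{-2s/d}\le CN^{-2s/d}$. An application of (7) completes the proof. □

## V. Convergence Rates

We begin with square summable impulse responses, the class suggested in [9, Sect. VII]. Let $\|G\|_\infty\in(0,\infty]$ be the essential supremum of $|G|$ on the unit circle.

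*Theorem 2:* Let $0<\|g\|_2^2=\sum_ig_i^2<\infty$, and put $\kappa=2s/(2s+d)$. Then

$$c\,\|G\|_\infty^{-2\kappa}\le\liminf_{n\to\infty}n^{\kappa}R_n\le\limsup_{n\to\infty}n^{\kappa}R_n\le C\,\|G\|_\infty^{-2\kappa}.$$

In particular, $R_n=o(n^{-\kappa})$ if and only if $G$ is unbounded.

*Remark 2:* For i.i.d. inputs with any distribution, every estimate has maximal error at least $c(n\|g\|_2^2)^{-\kappa}$ for large $n$. Indeed, let $V$ be spanned by the step response $G_n(1,\dots,1)^\top$. The expectation in Lemma 4 is then at most

$$\|G_n\|_F^2\sum_j\operatorname{var}\psi_j(U_1)\le n\|g\|_2^2,$$

and we may take $\nu=\lceil(n\|g\|_2^2)^{1/(2s+d)}\rceil$. So, up to constants, the best input multiplies the effective sample size by at least $\|G\|_\infty^2/\|g\|_2^2$. For $g_i=\lambda^i$, $|\lambda|<1$, this ratio is $(1+|\lambda|)/(1-|\lambda|)$.

*Proof of Theorem 2:* If $G$ is bounded, then $\Delta_n(N)^2\le\|G\|_\infty^2n/N$ by (4). The lower bound follows from (7) with $N=\lceil(n\|G\|_\infty^2)^{d/(2s+d)}\rceil$.

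For the upper bound, fix $0<\gamma<\|G\|_\infty$. Let $x_t=e^{i\omega t}$ for $1\le t\le T$, and $x_t=0$ otherwise. The quantity $\|g*x\|_2^2/T$ is a Fejér mean of $|G|^2$, and these means converge almost everywhere. We can thus choose $\omega$ and $T$ with $\|g*x\|_2^2\ge\gamma^2T$. Split the real and imaginary parts of $x$ into positive and negative parts. Lemma 2a) yields a nonempty set $B\subset\{1,\dots,T\}$ such that $h=g*1_B$ satisfies

$$\|h\|_2^2\ge\gamma^2|B|/8 .$$

This is a crude form of the known $L_2$ concentration of exponential sums with coefficients 0 or 1; see [1].

Choose $T'\ge T$ such that the restriction $h_0$ of $h$ to $\{1,\dots,T'\}$ has $\|h-h_0\|_2\le\|h\|_2/8$. Put $N=\lceil(n\gamma^2)^{d/(2s+d)}\rceil$, and let $\dim V\le N$. The $\lfloor n/T'\rfloor$ shifts of $h_0$ by multiples of $T'$ are orthogonal. At most $2N$ of them can therefore have more than half of their energy in $V$. For every other shift,

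$$\operatorname{dist}(G_n1_{B+jT'},V)\ge\|h_0\|_2/\sqrt2-\|h-h_0\|_2\ge\|h\|_2/3 .$$

Both $N$ and $n/N$ tend to infinity. Hence, for large $n$, there are at least $\lfloor n/(N|B|)\rfloor$ such shifts. Applying Lemma 2b) to exactly that many, we get $\Delta_n(N)^2\ge c\gamma^2n/N$. Thus $R_{2n}\le C(n\gamma^2)^{-\kappa}$ by Theorem 1. Use the monotonicity of $R_n$, and let $\gamma$ increase to $\|G\|_\infty$. □

Next, let the subsystem have *order at most* $p$, $p\ge1$. This means that

$$X_{t+1}=AX_t+bW_t,\qquad Y_t=c^\top X_t+g_0W_t+Z_t,\qquad X_1=0, \tag{8}$$

with a state of dimension at most $p$. Then $G=q/a$, where $q$ and $a$ are coprime polynomials of degree at most $p$, and $a(0)=1$. Assume that $G\ne0$. Let $r$ be the largest multiplicity of a pole of $G$ on the unit circle, with $r=0$ if there is none. Define

$$\beta(\zeta)=\lim_{z\to\zeta}|(z-\zeta)^rG(z)|,\qquad\beta=\max_{|\zeta|=1}\beta(\zeta).$$

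For $r=0$, $\beta$ is the peak gain. Put

$$N_n=(\beta^2n^{2r+1})^{d/(2s+(2r+1)d)}, \tag{9}$$

so that $\beta^2(n/N_n)^{2r+1}=N_n^{2s/d}$. Note that $N_n\to\infty$ and $N_n/n\to0$. In the rest of this section and in Section VI, $c$ and $C$ may also depend on $p$.

*Theorem 3:* Let the subsystem, stable or not, have order at most $p$, and let $G\neq0$. For all $n$ exceeding a threshold that depends on the subsystem,

$$c\,N_n^{-2s/d}\le R_n\le C\,N_n^{-2s/d}.$$

In particular, $R_n$ is of the order $n^{-2s(2r+1)/(2s+(2r+1)d)}$.

*Remark 3:* For a Lipschitz function of one variable followed by an integrator, the rate is $n^{-6/5}$. This is faster than the usual parametric rate. Exponentially growing modes do not improve the rate, even under feedback.

Here the optimal input is explicit. Divide time into *slots* of length $T$. Fix a smooth $\varphi\ge0$ supported in $[1/4,3/4]$, with $\int\varphi=1$. For $|\zeta|=1$, put $\phi_t=\varphi(t/T)\zeta^t$, and let $B\subset\{1,\dots,T\}$ maximize $|\sum_{t\in B}\phi_t|$. Averaging over the square waves $\{t:\operatorname{Re}(e^{i\vartheta}\zeta^t)>0\}$ shows that

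$$\Big|\sum_{t\in B}\phi_t\Big|\ge\frac1\pi\sum_t\varphi(t/T). \tag{10}$$

We say that a slot *carries* $u$ if its input equals $u$ on $B$ and 0 elsewhere. For $\zeta=1$, we may take $B$ to be the whole slot, and the input can then be a staircase of sorted levels.

Let $\mathcal V\subset\mathbb R^T$ be spanned by the real and imaginary parts of the vectors $(\phi_{t+i})_{t=1}^T$, $0\le i\le p$. The next lemma uses $\phi$ as a modulating function in the sense of [16].

*Lemma 5:* There are $T_0$ and $\eta>0$, depending on the subsystem, with the following property. Let $T\ge T_0$, $|\zeta_0|=1$, $\beta(\zeta_0)\ge\beta/2$, and $T|\zeta-\zeta_0|\le\eta$. Then some $v^*\in\mathcal V$ satisfies

$$|v^*|^2\le C\beta^{-2}T^{-2r-1}$$

and, in every slot carrying a level $u$, whatever the earlier inputs,

$$\langle v^*,Y^{\rm slot}\rangle=m(u)+\langle v^*,Z^{\rm slot}\rangle .$$

*Proof:* Put $v_t=\sum_ia_i\phi_{t+i}$ and $v'_t=\sum_iq_i\phi_{t+i}$. For large $T$, both sequences are supported in the slot. Multiplying the equation $a(S)(Y-Z)=q(S)W$ by $\phi_t$ and summing over the slot, we get

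$$\sum_tv_t(Y_t-Z_t)=\sum_tv'_tW_t=\lambda\,m(u),\qquad\lambda=\sum_{t\in B}v'_t .$$

Write $a(z)=(z-\zeta_0)^ra_1(z)$, and let $\mathcal T$ be the translation $\varphi(x)\mapsto\varphi(x+1/T)$. Then $v_t=\zeta^t[a(\zeta\mathcal T)\varphi](t/T)$, and similarly for $v'_t$.

Let $T\to\infty$ and $T|\zeta-\zeta_0|\to0$. Then $T(\zeta\mathcal T-\zeta_0)\varphi-\zeta_0\varphi'$ tends to zero uniformly, together with its derivatives. Hence, uniformly in $t$ and $\zeta_0$,

$$|v_t|=T^{-r}\big(|a_1(\zeta_0)\varphi^{(r)}(t/T)|+o(1)\big),\qquad v'_t=q(\zeta_0)\phi_t+o(1).$$

On the set of admissible $\zeta_0$, both $|a_1(\zeta_0)|$ and $|q(\zeta_0)|$ are bounded away from zero, and $|q(\zeta_0)/a_1(\zeta_0)|=\beta(\zeta_0)$. By (10), $|\lambda|\ge|q(\zeta_0)|T/4$ eventually, while $|v|\le C|a_1(\zeta_0)|T^{1/2-r}$. Take $v^*=\operatorname{Re}(v/\lambda)$. □

*Proof of Theorem 3:* Choose $\zeta=\zeta_0$ with $\beta(\zeta_0)=\beta$, and put $K=\lceil N_n\rceil$, $T=\lfloor n/K\rfloor$. Let the $j$th slot carry $u_j$. Lemmas 5 and 1 give the upper bound.

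For the lower bound, let $\tilde S$ be $S$ with an entry $\xi$, $|\xi|=1$, inserted in the upper right corner. This matrix is unitary, and its eigenvalues are the $n$th roots of $\xi$. Choose $\xi$ so that none of them is a zero of $a$. The differences $a(\tilde S)-a(S)$ and $q(\tilde S)-q(S)$ have rank at most $p$. Therefore, $G_n=a(S)^{-1}q(S)$ differs from the normal matrix $G(\tilde S)$ by a matrix of rank at most $2p$.

Let $N\ge5p$. At most $N/\pi+p\le N-2p$ eigenvalues of $\tilde S$ lie within arc distance $N/(pn)$ of the poles on the circle. If $N/n$ is small enough, then $|G|\le2\beta(pn/N)^r$ at all the other eigenvalues. Consequently, $\sigma_{N+1}\le2\beta(pn/N)^r$, and (4) gives

$$\Delta_n(N)^2\le C\beta^2(n/N)^{2r+1}.$$

Now apply (7) with $N=\lceil C'N_n\rceil$, where $C'$ is a large constant. □

## VI. Unknown Dynamics

So far, the experiment has depended on the linear subsystem. We now remove this dependence.

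*Theorem 4:* Given $p$, $s$, and $d$, there are an input strategy and an estimate with the following property. For every subsystem (8) of order at most $p$, with $G\ne0$ and with no eigenvalue of $A$ outside the unit circle,

$$\limsup_{n\to\infty}\ \frac{1}{R_n}\sup_{m\in\mathcal M}E\|\hat m-m\|^2\le C,$$

where $C$ depends only on $p$, $s$, and $d$.

The *first stage* uses only the levels 0 and $e$. By (2), the system is then linear with a known input, as in [2]. Let $n_1=\lfloor n/4\rfloor$. Apply $e$ once, and then 0 up to time $n_1$. Let $\hat\zeta$ maximize

$$\Pi(\zeta)=\Big|\sum_{t=0}^{n_1-1}Y_{t+1}\zeta^t\Big|$$

on the unit circle, and put

$$\hat r=\max\{0,\lfloor\log_n\Pi(\hat\zeta)+1/4\rfloor\},\qquad\hat\beta=\hat r!\,\Pi(\hat\zeta)/n_1^{\hat r}.$$

If $\hat r=0$, apply $n_1$ further inputs, independently equal to 0 or $e$ with probability $1/2$, followed by $\lceil n^{1/10}\rceil$ zeros. Summing over the $n_1$ random inputs, compute

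$$\hat g_i=\frac4{n_1}\sum_t(W_t-\tfrac12)Y_{t+i},\qquad0\le i\le n^{1/10}.$$

In this case, redefine $\hat\beta$ and $\hat\zeta$ as the maximum and a maximizer of $|\sum_i\hat g_i\zeta^i|$ on the circle.

*Lemma 6:* Under the assumptions of Theorem 4, the following holds for large $n$, except on an event whose probability is $O(n^{-k})$ for every $k$. We have $\hat r=r$ and $\beta/2\le\hat\beta\le2\beta$. Moreover, $|\hat\zeta-\zeta_0|=O(1/n)$ for some $\zeta_0$ on the circle with $\beta(\zeta_0)\ge\beta/2$. The implied constants depend on the subsystem, but not on $m$.

The proof is in Appendix B.

In the *second stage*, we do not substitute estimated poles into $v^*$. Instead, we train a linear functional on known pilot signals, as is done in channel equalization [14]. Let $K$ be the value of (9) at $\hat r,\hat\beta$, rounded up. Put

$$T=\lfloor n/(6(p+1)K)\rfloor,$$

and form $B$ and $\mathcal V$ with $\zeta=\hat\zeta$. If the experiment cannot be carried out with these values, set $\hat m=0$. Otherwise, apply $K$ frames, the $j$th of which consists of $2p+2$ slots carrying

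$$\underbrace{0,\dots,0}_{p},\ e,\ \underbrace{0,\dots,0}_{p},\ u_j .$$

Let $Y^{(i)}$ and $Z^{(i)}$ be the output and the noise in slot $i$, and let $w_i$ be the value of $m$ at the level carried. All slots but the last of each frame are *pilots*, for which $w_i$ is known. Let $\hat v$ minimize, over $\mathcal V$,

$$Q(v)=|v|^2+K^{-1}\sum_{\text{pilots }i}(\langle v,Y^{(i)}\rangle-w_i)^2 .$$

Put $\hat w_j=\langle\hat v,Y^{(i)}\rangle$, where $i$ is the last slot of frame $j$, and obtain $\hat m$ from Lemma 1.

*Proof of Theorem 4:* Since $|\hat m|\le2$, the exceptional event of Lemma 6 contributes $o(R_n)$. Condition on a first stage outside this event. Then $K$ is of the order $N_n$, $T\to\infty$, and $T|\hat\zeta-\zeta_0|\to0$, so that Lemma 5 applies. Put

$$\chi=K^{-1}\sum_i|P_{\mathcal V}Z^{(i)}|^2,$$

the sum being over all slots. Since $\dim\mathcal V\le2p+2$, we have $E(1+\chi)^2\le C$. Moreover,

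$$Q(\hat v)\le Q(v^*)\le|v^*|^2(1+\chi). \tag{11}$$

Write $Y^{(i)}=f^{(i)}+w_ih+Z^{(i)}$. Here $h$ is the response to $1_B$ within a slot, and $f^{(i)}$ is a fixed linear function of the state at the beginning of slot $i$. Define

$$\delta_i=\langle\hat v,f^{(i)}\rangle+w_i(\langle\hat v,h\rangle-1)=\langle\hat v,Y^{(i)}\rangle-w_i-\langle\hat v,Z^{(i)}\rangle .$$

The second expression shows that

$$K^{-1}\sum_{\text{pilots }i}\delta_i^2\le2Q(\hat v)(1+\chi). \tag{12}$$

Fix a frame, and let $\delta$ be the largest $|\delta_i|$ among its pilots. During a slot carrying 0, the state is multiplied by the $T$th power of $A$. The eigenvalues of this matrix have modulus at most 1, so the absolute values of the coefficients of its characteristic polynomial sum to at most $2^p$. In such a slot, also, $\delta_i=\langle\hat v,f^{(i)}\rangle$. By the Cayley–Hamilton theorem,

$$|\langle\hat v,f^{(i)}\rangle|\le2^p\delta$$

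in both slots of the frame that follow $p$ zero slots.

The slot carrying $e$ now gives $|\langle\hat v,h\rangle-1|\le(2^p+1)\delta$. Since $|m|\le2$, the slot carrying $u_j$ has $|\delta_i|\le2^{p+2}\delta$. Adding the noise $\langle\hat v,Z^{(i)}\rangle$ and using (11) and (12), we obtain

$$K^{-1}\sum_j(\hat w_j-m(u_j))^2\le C|v^*|^2(1+\chi)^2 .$$

By Lemmas 1 and 5, the conditional mean error is at most

$$C(K^{-2s/d}+\beta^{-2}T^{-2r-1})\le CN_n^{-2s/d}.$$

Theorem 3 completes the proof. □

## VII. Other Systems

Suppose that the noise is generated from white Gaussian noise by a known causal filter $F$, started at rest, with $F(0)\ne0$. Inverse filtering is causal and so preserves the class of input strategies. Therefore, Theorems 1–3 apply with $G/F$ in place of $G$.

We next consider a subsystem with long memory.

*Theorem 5:* Let $G(z)=(1-z)^{-r}$, $0<r<1$. Then $R_n$ is of the order $n^{-2s(2r+1)/(2s+(2r+1)d)}$, with constants depending on $r$, $s$, and $d$. The rate is attained by a staircase input.

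*Remark 4:* For $r<1/2$, the impulse response is square summable, and by Remark 2 every white input is worse by a power of $n$. For $r<1/2$ and $d=1$, the rate is the one found in [6] for an ordered design. What is new is that no other input can improve it.

*Proof:* Let $N_n$ be given by (9) with $\beta=1$. Put $K=\lceil N_n\rceil$ and $T=\lfloor n/K\rfloor$, and hold $u_j$ throughout the $j$th slot. We have $G_n^{-1}Y=W+G_n^{-1}Z$. Average this vector over a slot with weights proportional to $\phi_t=\varphi(t/T)$. By Parseval's identity and Hölder's inequality,

$$|(G_n^{-1})^\top\phi|^2\le|\phi|^{2(1-r)}\Big(\sum_t(\phi_t-\phi_{t-1})^2\Big)^{r}\le CT^{1-2r}.$$

The average is thus an unbiased estimate of $m(u_j)$ with variance at most $CT^{-2r-1}$. Lemma 1 gives the upper bound.

For the lower bound, put $T=\lceil n/N\rceil$. Let $V$ consist of the sequences constant on each of $N$ consecutive blocks of length $T$, restricted to $\{1,\dots,n\}$. The $g_i$'s are positive, decreasing, and at most $C(i+1)^{r-1}$. With $g_i=0$ for $i<0$, it follows that

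$$\sum_i|g_i-g_{i-k}|\le2\sum_{i<k}g_i\le CT^r\qquad\text{for }1\le k\le T.$$

Hence, for $y=g*1_B$,

$$\operatorname{dist}(G_n1_B,V)^2\le T^{-1}\sum_{k=1}^{T-1}\sum_t(y_t-y_{t-k})^2\le CT^{2r}|B| .$$

So $\Delta_n(N)^2\le C(n/N)^{2r+1}$, and (7) applies with $N=\lceil C'N_n\rceil$. □

Let $\rho_n^*\le\rho_n$ be defined as in (5), with $\Delta_n(N)^2$ replaced by the right-hand side of (4). The proof of Theorem 3 shows that $\rho_n^*$ has the order of $R_n$ for each subsystem of finite order. This fails in general, because a sparse pulse train cannot concentrate its energy on many unrelated resonances.

*Theorem 6:* There is $\eta>0$, depending on $s$ and $d$, such that for every large even $n$, some finite impulse response depending on $n$ has $R_n\ge n^\eta\rho_n^*$.

*Proof:* Let $n=2J$, $K=\lfloor J^{1/3}\rfloor$, and $\omega_k=2\pi k/J$. Draw $K$ independent uniform residues modulo $J$, and let $\Omega$ consist of them and their negatives. With probability tending to one, $|\Omega|=2K$ and, by Hoeffding's inequality,

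$$\Big|\sum_{k\in\Omega}e^{i\omega_kt}\Big|\le C\sqrt{K\log n}\qquad\text{for all }t\not\equiv0\pmod J. \tag{13}$$

Fix such an $\Omega$. Put $\alpha^2=K^{1+2s/d}/n$ and

$$g_t=\frac\alpha J\sum_{k\in\Omega}e^{i\omega_kt},\quad 0\le t<n,$$

with $g_t=0$ for $t\ge n$. The lower left $J\times J$ block of $G_n$ is $\alpha$ times a projection of rank $2K$. Hence, $\sigma_{K+1}\ge\alpha$ and $\rho_n^*\le2K^{-2s/d}$.

Let $D(\omega)=|\sum_{t<n}e^{i\omega t}|$. Then $\sum_{k=1}^JD(\omega-\omega_k)\le Cn\log n$ and $\int_{-\pi}^{\pi} D\le C\log n$. By the Cauchy–Schwarz inequality,

$$|G(e^{-i\omega})|^2\le C\alpha^2\frac{\log n}n\sum_{k\in\Omega}D(\omega-\omega_k).$$

Parseval's identity and (13) now give, for $B\subset\{1,\dots,n\}$,

$$|G_n1_B|^2\le C\alpha^2\frac{\log^2n}n\sup_\omega\sum_{k\in\Omega}\Big|\sum_{t\in B}e^{i(\omega+\omega_k)t}\Big|^2\le C\alpha^2\frac{\log^3n}n\big(K|B|+\sqrt K|B|^2\big).$$

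For $N\le K$, we have $K\le n/N$, and therefore

$$\Delta_n(N)^2\le CK^{3/2+2s/d}N^{-2}\log^3n .$$

If $N=\lceil K^{1-\delta}\rceil$ with a small fixed $\delta>0$, the right-hand side is at most $N^{2s/d}$ for large $n$. By (7), $R_n\ge cK^{2s\delta/d}\rho_n^*$. □

## VIII. Final Remarks

We have determined the best accuracy with which the nonlinearity of a Hammerstein system can be recovered over all input signals, up to constants and a factor of two in the record length. For subsystems of finite order, an optimal input switches between a tested level and the rest level in step with the dominant resonance. When that resonance is at zero frequency, it suffices to apply the levels in sorted order and to hold each of them for a while.

Our constants are not sharp, and the smoothness $s$ is assumed known. The input of Lemma 3 is defined by a combinatorial maximization, and we have given explicit inputs only for the systems of Theorems 3–5. The fast rates rely on an output that is not constrained in amplitude and on the absence of disturbances entering ahead of the dynamics. Unknown subsystems with exponentially growing modes, or of infinite order, are not covered by Theorem 4.

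## Appendix A

*Proof of Lemma 3:* Write $\Delta=\Delta_n(N)$ and $L=n/N$. We may assume that $\Delta>0$.

*Step 1: A relaxed design.* Let $\mathcal B$ be the family of nonempty sets $B\subset\{1,\dots,n\}$ with $|B|\le L$. Put

$$y_B=G_n1_B/\sqrt{|B|},\qquad\theta=n/\Delta^2.$$

For a probability distribution $\mu$ on $\mathcal B$, let $\Sigma=\theta\sum_B\mu(B)y_By_B^\top$. Choose $\mu$ to maximize $\log\det(I+\Sigma)$, and define

$$F=(I+\Sigma)^{-1/2},\qquad k=\operatorname{tr}(F\Sigma F).$$

The derivative of the criterion toward the point mass at any $B$ is nonpositive. This means that

$$\theta|FG_n1_B|^2\le k|B|\qquad\text{for all }B\in\mathcal B. \tag{A.1}$$

We claim that $k\ge N/2$. Let $V_0$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues at least 1. Then $\dim V_0\le2k$, and $\operatorname{dist}(y,V_0)^2\le2|Fy|^2$ for every $y$. If $k<N/2$, then $\dim V_0<N$, and (A.1) gives

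$$\operatorname{dist}(G_n1_B,V_0)^2\le2kL/\theta<\Delta^2\qquad\text{for all }B\in\mathcal B .$$

This contradicts (3).

*Step 2: Avoiding occupied instants.* Let $V\subset\mathbb R^{2n}$ be a subspace with $\dim V\le N/4$, and let $O\subset\{1,\dots,2n\}$ have $|O|\le n/16$. We show that some nonempty $B^*\subset\{1,\dots,2n\}\setminus O$, with $|B^*|\le L$, satisfies

$$\operatorname{dist}(G_{2n}1_{B^*},V)^2\ge|B^*|\Delta^2/(10L). \tag{A.2}$$

Draw $B$ from $\mu$ and, independently, draw $\tau$ uniformly from $\{1,\dots,n\}$. Put

$$B'=\{t\in B:t+\tau\in O\},\qquad B^*=(B\setminus B')+\tau .$$

By causality and time invariance, the restriction of $G_{2n}1_{B^*}$ to the window $\{\tau+1,\dots,\tau+n\}$ equals $G_n1_{B\setminus B'}$. Let $V_\tau$ be the restriction of $V$ to this window, and let $P_\tau$ project onto the orthogonal complement of $FV_\tau$. Since $F$ is a contraction,

$$\operatorname{dist}(G_{2n}1_{B^*},V)\ge|P_\tau FG_n1_B|-|FG_n1_{B'}| .$$

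All eigenvalues of $F\Sigma F$ are at most 1. Therefore, for each $\tau$,

$$\theta\sum_B\mu(B)|P_\tau Fy_B|^2=\operatorname{tr}(P_\tau F\Sigma F)\ge k-N/4\ge k/2 .$$

On the other hand, $B'$ is empty or belongs to $\mathcal B$, and each $t\in B$ falls in $B'$ with probability at most $1/16$. By (A.1),

$$\theta\,E\big\{|FG_n1_{B'}|^2/|B|\big\}\le k\,E\{|B'|/|B|\}\le k/16 .$$

Minkowski's inequality yields

$$\theta\,E\big\{\operatorname{dist}(G_{2n}1_{B^*},V)^2/|B|\big\}\ge k\,(2^{-1/2}-1/4)^2\ge k/5 .$$

Since $k/\theta\ge\Delta^2/(2L)$, some outcome has $\operatorname{dist}(G_{2n}1_{B^*},V)^2\ge|B|\Delta^2/(10L)$. For this outcome, $B^*$ is nonempty and (A.2) holds.

*Step 3: A train of full length.* Suppose now that $|O|\le n/16-L$. Apply Step 2 repeatedly with the same $V$, adding each new set to $O$, until the new sets have total size at least $L$. This total is less than $2L$. By (A.2) and Lemma 2b), the union $B^*$ of some of the new sets satisfies

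$$B^*\cap O=\emptyset,\qquad|B^*|\le2L,\qquad\operatorname{dist}(G_{2n}1_{B^*},V)^2\ge\Delta^2/40 . \tag{A.3}$$

*Step 4: Exchange.* Consider families of $K$ disjoint subsets of $\{1,\dots,2n\}$, each of size at most $2L$. Any $K-1$ or fewer such sets occupy at most $n/16-2L$ instants, and their responses span at most $N/4$ dimensions. Step 3 therefore applies to them. Adding one set at a time, we obtain a family whose responses have a positive Gram determinant.

Choose a family $B_1,\dots,B_K$ for which this determinant is largest. For each $j$, the determinant is the Gram determinant of the other responses multiplied by the squared distance of $G_{2n}1_{B_j}$ from their span. If this squared distance were below $\Delta^2/40$, replacing $B_j$ with the set in (A.3) would increase the determinant. The lemma follows. □

## Appendix B

*Proof of Lemma 6:* For $0\le t<n_1$, we have $Y_{t+1}=g_t+Z_{t+1}$. A Gaussian tail bound on a grid of polynomial size shows that

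$$\max_{|\zeta|=1}\Big|\sum_{t<n_1}Z_{t+1}\zeta^t\Big|\le n^{0.6},$$

except with probability $O(n^{-k})$ for every $k$. Assume that this inequality holds.

By partial fractions, $g_t$ is the sum of a summable sequence and of terms $P_j(t)\zeta_j^{-t}$, one for each pole $\zeta_j$ on the circle. If the pole has multiplicity $r$, the polynomial $P_j$ has degree $r-1$ and a leading coefficient of modulus $\beta(\zeta_j)/(r-1)!$. Otherwise its degree is smaller, and $\beta(\zeta_j)=0$.

Suppose that $r\ge1$. Uniformly on the circle,

$$\Big|\sum_{t<n_1}P_j(t)(\zeta/\zeta_j)^t\Big|\le\big(\beta(\zeta_j)/r!+o(1)\big)n_1^r,$$

with equality, up to the $o(1)$ term, at $\zeta=\zeta_j$. Summation by parts shows that the same sum is $O(n^{r-1}/|\zeta-\zeta_j|)$. The poles are distinct, and so

$$\Pi(\hat\zeta)=(\beta/r!+o(1))\,n_1^r .$$

The two bounds also force $\hat\zeta$ to lie within $O(1/n)$ of a pole with $\beta(\zeta_j)\ge\beta/2$. Hence, $\hat r=r$ for large $n$, and $\hat\beta\to\beta$.

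Suppose that $r=0$. Then $\Pi(\hat\zeta)\le n^{0.6}+O(1)$, so that $\hat r=0$ for large $n$. The estimate $\hat g_i$ has mean $g_i$. Its noise-free part changes by $O(1/n)$ when one random input is changed, because $g$ is summable. Its noise part is conditionally normal with variance $4/n_1$. By the bounded differences inequality and a Gaussian tail bound,

$$\max_{i\le n^{1/10}}|\hat g_i-g_i|\le n^{-1/4},$$

except with probability $O(n^{-k})$ for every $k$. On this event, $\sum_i\hat g_i\zeta^i$ converges to $G(\zeta)$ uniformly on the circle. The assertion holds with $\zeta_0=\hat\zeta$. □
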